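# Minimax Optimal Mixing in Polynomial Time over Sufficiently Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a memoryless source over $m$ symbols is seen through a known channel, each observation is a vector of likelihoods rather than a symbol. The resulting log loss game also describes the mixing of $m$ predictors and the selection of a portfolio of $m$ assets. Its minimax regret over $n$ rounds equals the normalized maximum likelihood (NML) regret of the multinomial model, but the known minimax strategy takes exponential time. We prove that there is an absolute constant $C$ such that, for known $n$ and $m\ge Cn$, a deterministic strategy attains the minimax regret exactly with $O(mn^2)$ real operations per round. A variant with $O(m)$ operations per round is within $O(n^2/m)$ of minimax. A condition of this order is necessary if noisy XOR is hard: when $n/m$ is a large constant, every polynomial-time strategy then has at least nearly twice the minimax regret.

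**Keywords:** minimax regret, normalized maximum likelihood, large alphabet, universal prediction, universal portfolio, online learning

## 1. Introduction

Consider a memoryless source on $[m]=\{1,\dots,m\}$ with unknown symbol probabilities $\theta$, whose output reaches us through a known channel. Observation $t$ gives a nonzero vector $x_t\in[0,\infty)^m$ that lists its likelihood under each symbol, so its probability is $\langle\theta,x_t\rangle$. A strategy chooses a probability vector $w_t$ from $x_1,\dots,x_{t-1}$ and loses $-\log\langle w_t,x_t\rangle$. Its regret is

$$\operatorname{regret}(w,x^n)=\max_\theta\sum_{t=1}^n\log\frac{\langle\theta,x_t\rangle}{\langle w_t,x_t\rangle}.$$

The same game arises when we interpolate $m$ predictors that use context, with $x_{t,j}$ the probability that predictor $j$ gave to the outcome. If the $x_{t,j}$ are price relatives, it is the portfolio problem of Cover (1991).

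If every $x_t$ is a unit vector, we are back in the multinomial model. There the minimax regret is $\log C_n^m$, where

$$C_n^m=\sum_{y\in[m]^n}\prod_{j=1}^m\left(\frac{N_j}{n}\right)^{N_j}$$

and $N_j$ counts the occurrences of $j$ in $y$ (Shtarkov, 1987). Ordentlich and Cover (1998) proved that the value is still $\log C_n^m$ for arbitrary vectors. Their strategy sums over all count vectors, which takes exponential time when $m$ and $n$ grow together.

Much work has gone into efficient substitutes. Kalai and Vempala (2002) implemented the Bayes mixture with the uniform prior in randomized polynomial time. Faster methods with weaker guarantees were given by Orseau et al. (2017), Luo et al. (2018) and Zimmert et al. (2022). Jézéquel et al. (2022) obtained regret $30(m-1)\log(n+16m)$ by convex optimization, and a recent preprint (arXiv:2612.38058) obtains regret $O(m\log n)$ at a cost per round independent of $n$. None of these guarantees reaches the minimax value.

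For large alphabets, Jääsaari et al. (2018) showed that the minimax symmetric Dirichlet prior for the multinomial model is $\mathrm{Dir}(1/3,\dots,1/3)$ once $m$ exceeds about $5n/2$, and that its regret approaches $\log C_n^m$ as $m$ grows. They proposed studying such mixtures as parts of models with context. In our game their regret bound survives, but the simple formula for the predictions does not.

We show that a large alphabet nevertheless makes optimal prediction tractable. Our main theorem (Theorem 6) gives a deterministic polynomial-time strategy whose worst-case regret is exactly $\log C_n^m$ whenever $m\ge Cn$. The constant $C$ is absolute but very large, and the horizon is known. To our knowledge, no exactly minimax polynomial-time strategy was previously available with $m$ and $n$ growing proportionally. Table 1 summarizes the comparison. We complement the theorem with a conditional converse for small alphabets (Theorem 9).

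| Strategy | Worst-case regret minus $\log C_n^m$ | Time per round |
|---|---|---|
| Ordentlich and Cover | $0$ | exponential |
| $1/3$-mixture | $O(n^2/m)$ | exponential by direct summation |
| Uniform prior | at least $n-O(n^2/m+\log n)$ | randomized polynomial |
| Theorem 7 | $O(n^2/m)$ | $O(m)$ |
| Theorem 6 | $0$ | $O(mn^2)$ |

Table 1: Strategies for arbitrary likelihood vectors when $m\ge Cn$.

Section 2 constructs the strategy and proves that it is minimax. Section 3 treats a linear-time variant, finite precision and small alphabets. Section 4 discusses open questions, and Appendix A proves the converse.

## 2. Main result

A Bayes mixture plays the posterior mean of $\theta$, so that $\prod_t\langle w_t,x_t\rangle$ is the prior expectation of $\prod_t\langle\theta,x_t\rangle$. Its worst case occurs at unit vectors (Cover and Ordentlich, 1996). For $m\ge n$, Lemma 2 of Jääsaari et al. (2018) therefore identifies the worst-case regret of the $1/3$-mixture as the right side of

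$$n\log\frac mn\;\le\;\log C_n^m\;\le\;n\log\frac mn+\sum_{t=0}^{n-1}\log\left(1+\frac{3t}{m}\right).\tag{1}$$

The left inequality holds because each term of $C_n^m$ is at least $n^{-n}$. The sampling method of Kalai and Vempala relies on log-concavity, which the $1/3$-prior lacks. We will see in Section 3.1 that no log-concave prior can replace it.

Our strategy is instead a relaxation in the sense of Rakhlin et al. (2012). It maintains an upper bound on the likelihood that factorizes over the symbols, and computes NML predictions for this bound. Factorizing has a cost. However, an ambiguous observation is less damaging than a unit vector, and for large alphabets this saving exceeds the cost (Lemmas 3 and 4). We spend the surplus on extra weight for symbols whose factors are deteriorating. This keeps the bound in the range where the argument can be repeated.

A *state* $s=(k,\delta)$ consists of *counts* $k\in[0,\infty)^m$ and *prices* $\delta\in(0,1]^m$. For $\lambda\in[0,\infty)^m$, let

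$$q_s(\lambda)=\prod_j(e\lambda_j)^{k_j}e^{-\delta_j\lambda_j},\qquad Q_s(\lambda)=\max_{\lambda'\ge\lambda}q_s(\lambda').$$

Vector inequalities are coordinatewise and $0^0=1$. The maximum is attained at $\lambda'_j=\max\{\lambda_j,k_j/\delta_j\}$. An *update* of $s$ for the input $x$ is a state $s'=(k',\delta')$ and a number $c>0$ such that

$$e\langle\lambda,x\rangle\,Q_s(\lambda)\le c\,Q_{s'}(\lambda)\quad\text{for all }\lambda.\tag{2}$$

By monotonicity, it suffices to find, for each $\lambda$ with all $\delta_j\lambda_j\ge k_j$, some $\lambda^+\ge\lambda$ with

$$e\langle\lambda,x\rangle\,q_s(\lambda)\le c\,q_{s'}(\lambda^+).\tag{3}$$

Fix a number $T\ge0$ of future rounds. For $y\in[m]^T$ write $K_j=k_j+N_j$, and define the Shtarkov sum of the state by

$$Z_T(s)=\sum_{y\in[m]^T}\max_\lambda\, q_s(\lambda)\prod_{i=1}^T(e\lambda_{y_i})=\sum_{y\in[m]^T}\prod_j\left(\frac{K_j}{\delta_j}\right)^{K_j}.$$

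Let $P_s$ be the distribution of $y$ proportional to these terms, and $E_s$ its expectation. For an update we write

$$\operatorname{cost}=\log\frac{c\,Z_T(s')}{Z_T(s)},\qquad d_j=\log\frac{\delta_j}{\delta'_j}.$$

Let $\rho(k)=(k+1)^{k+1}/k^k$. The inequalities $1\le(1+1/k)^k<e<(1+1/k)^{k+1}$ give $\rho(k)\ge k+1$ and $ek<\rho(k)<e(k+1)$. The function $\rho(k)-ek$ is continuous on $[0,\infty)$ and tends to $e/2$. Hence there is an absolute $c_0>0$ with

$$ek+c_0\le\rho(k)\le e(k+1)-c_0.\tag{4}$$

Write $s^{+j}$ for $s$ with $k_j$ increased by one, and put

$$\mu_j=E_sK_j,\qquad r_j=E_s\rho(K_j),\qquad a_j=\frac{r_j}{\delta_j}=\frac{Z_T(s^{+j})}{Z_T(s)},\qquad \xi_j=\frac{x_j}{\delta_j}.$$

Thus $\langle a,x\rangle=\langle r,\xi\rangle$ and $\sum_ja_j=Z_{T+1}(s)/Z_T(s)\ge m$. The *load* of the state is

$$z=\frac{T}{m\min_j\delta_j}.$$

Our first lemma says that the future counts are small and weakly dependent when the load is small.

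**Lemma 1** *Suppose $z\le1/30$. Then:*

*(i) $E_sN_j\le3z(k_j+1)$, and hence $\mu_j+1\le r_j\le3(k_j+1)$.*

*(ii) If $f_j$ is $L_j$-Lipschitz for each $j$, then $\operatorname{Var}_s\sum_jf_j(N_j)\le12z\sum_jL_j^2(k_j+1)$.*

*(iii) $r_j-\rho(\mu_j)\to0$ as $z\to0$, uniformly in all other quantities.*

**Proof** We may assume $T\ge1$. Given the other coordinates, $y_i=j$ has probability proportional to $\rho(K_j^-)/\delta_j$, where $K_j^-$ omits coordinate $i$. These weights sum to at least $m$. Therefore $E_sN_j\le ez(k_j+1+E_sN_j)$, which gives (i).

For (ii), consider the reversible chain that resamples a uniformly chosen coordinate. Changing one of the other coordinates changes two weights, each by at most $2e/\min_j\delta_j$. It thus changes the conditional distribution by at most $11z/T$ in total variation. Two sequences at Hamming distance one can therefore be coupled to have expected distance at most $1-(1-11z)/T\le1-1/(2T)$ after one step.

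Such a contraction implies a spectral gap of at least $1/(2T)$ (Bubley and Dyer, 1997; Levin and Peres, 2017, Theorems 13.1 and 14.6). That is, $\operatorname{Var}_sf\le T\,E(f(y')-f(y))^2$ for a stationary step from $y$ to $y'$. If the step replaces $j$ by $j'$, our sum changes by at most $L_j+L_{j'}$. Both $j$ and $j'$ have the distribution $(E_sN_i/T)_i$. The variance is thus at most $4\sum_jL_j^2E_sN_j$, and (i) applies.

For (iii), the function $\rho(k)-ek$ is bounded and uniformly continuous in $\log(k+1)$. By (i),

$$0\le E_s\log\frac{K_j+1}{k_j+1}\le\log\frac{\mu_j+1}{k_j+1}\le3z.$$

So $r_j-e\mu_j$ and $\rho(\mu_j)-e\mu_j$ are both within $o(1)$ of $\rho(k_j)-ek_j$. ■

The simplest update linearizes the log loss, as gradient methods do (Helmbold et al., 1998).

**Lemma 2** *Let $0<\eta\le1/4$ and $z\le\eta/30$. Let $u>0$ be such that $\tau_j=\xi_j/u\le1-\eta$ for all $j$. Then $k'=k$, $\delta'_j=\delta_j(1-\tau_j)$ and $c=u$ form an update, and*

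$$\operatorname{cost}\le\log u+\sum_jd_j\mu_j+\frac{6z}{\eta}\sum_jd_j^2(k_j+1).$$

**Proof** Condition (3) follows from $e\langle\lambda,x\rangle\le u\,e^{\langle\lambda,x\rangle/u}$. The cost is $\log u+G(1)$, where $G(\omega)=\log E_s\exp(\omega\sum_jd_jK_j)$. We have $G(0)=0$ and $G'(0)=\sum_jd_j\mu_j$. Moreover, $G''(\omega)$ is the variance of $\sum_jd_jK_j$ in the state with prices $\delta_je^{-\omega d_j}$. For $\omega\in[0,1]$ this state has load at most $z/\eta$, so Lemma 1(ii) gives the claim. ■

Our aim is a cost below $\log\langle r,\xi\rangle$, with a margin proportional to $\sum_jd_j$. We measure the share of symbol $j$ in the input by

$$\sigma_j=\frac{\xi_j(\mu_j+1-\eta)}{\sum_i\xi_i(\mu_i+1-\eta)}.$$

Linearization suffices when no share is close to one.

**Lemma 3** *Fix $0<\eta\le1/4$, and suppose that $\sigma_j\le1-2\eta$ for all $j$. If $z$ is small enough in terms of $\eta$, there is an update with*

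$$0\le d_j\le\frac{4\xi_j}{\eta\langle r,\xi\rangle},\qquad\operatorname{cost}\le\log\langle r,\xi\rangle-\frac{\eta^2}{4}\sum_jd_j.$$

**Proof** Take $u=\sum_i\xi_i(\mu_i+1-\eta)\ge\langle r,\xi\rangle/4$. Then $\tau_j=\xi_j/u=\sigma_jt_j$, where $t_j=1/(\mu_j+1-\eta)\le4/3$. We consider one symbol and drop its index. Since

$$\frac1{\mu+1}-\tau\ge t(1-\eta-\sigma)\ge\eta t,\tag{5}$$

we have $\tau\le(1-\eta)/(\mu+1)$. Thus Lemma 2 applies and $d\le\tau/\eta$, which is the first claim.

Let $\gamma=\log(\rho(\mu)/(\mu+1))=\mu\log(1+1/\mu)$, with $\gamma=0$ at $\mu=0$. The function $-\log(1-\tau)/\tau$ has derivative at least $1/2$. Comparing its values at $\tau$ and $1/(\mu+1)$, and using (5) and $(\mu+1)t=1+\eta t$, we obtain

$$\mu d\le\sigma\left(\gamma(1+\eta t)-\frac{\eta\mu t^2}{2}\right).$$

This is trivially true at $\mu=0$ as well. On the other hand,

$$\log(t\rho(\mu))=\gamma+\log(1+\eta t)\ge\gamma+\eta t-\frac{\eta^2t^2}{2}.$$

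The trapezoidal bound on $\int_\mu^{\mu+1}dv/v$ gives $1-\gamma\ge1/(2\mu+2)$, so $1-\gamma+\mu t/2\ge1/2$. Consequently

$$\sigma\log(t\rho(\mu))-\mu d\ge\eta\tau\left(1-\gamma+\frac{\mu t}{2}-\frac{\eta t}{2}\right)\ge\frac{\eta\tau}{3}.$$

Both $r$ and $\rho(\mu)$ are at least $\mu+1$. By Lemma 1(iii), replacing $\rho(\mu)$ by $r$ therefore changes the left side by $o(1)\tau$ as $z\to0$. Also $d^2(k+1)\le\tau/\eta^2$. Lemma 2 now gives

$$\operatorname{cost}\le\log u+\sum_j\sigma_j\log(t_jr_j)-\left(\frac\eta3-o(1)\right)\sum_j\tau_j.$$

By Jensen's inequality, the first two terms sum to at most $\log(u\sum_j\tau_jr_j)=\log\langle r,\xi\rangle$. Finally, $\tau_j\ge\eta d_j$. ■

When one share is close to one, we add a count to that symbol and treat the rest of the input as a perturbation. At a unit vector there is no margin at all. Every error must therefore be proportional to the size of the perturbation, uniformly in the counts.

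**Lemma 4** *There are absolute constants $\eta\in(0,1/4]$, $z_1>0$ and $\kappa_1\ge1$ such that, if $z\le z_1$ and some $\sigma_j>1-2\eta$, there is an update with*

$$0\le d_j\le\frac{\kappa_1\xi_j}{\langle r,\xi\rangle}\ \text{ for all }j,\qquad\operatorname{cost}\le\log\langle r,\xi\rangle-\frac1{\kappa_1}\sum_jd_j.$$

**Proof** We take $\eta$ and $z$ small. All constants in $O(\cdot)$ are independent of them. Relabel so that $\sigma_1>1-2\eta$, and scale $x$ so that $\xi_1=1$. Put

$$h=k_1+1,\qquad R=\sum_{i\ne1}\frac{\xi_ir_i}{r_1},\qquad S=\sum_{i\ne1}\xi_i\left(\frac1h+\frac{k_i}{h^2}\right).$$

Then $\langle r,\xi\rangle=r_1(1+R)$. The assumption and Lemma 1(i) give

$$\sum_{i\ne1}\xi_i(k_i+1)\le6\eta h,\qquad R\le18\eta,\qquad \frac Rh\le3S.\tag{6}$$

We use the coordinates $\Lambda_j=\delta_j\lambda_j$, also as arguments of $q_s$. In them $\langle\lambda,x\rangle=\Lambda_1+V(\Lambda)$, where $V(\Lambda)=\sum_{i\ne1}\xi_i\Lambda_i$. Let $s^+=s^{+1}$ have counts $k^+$. Let $\phi(u)=u-1-\log u$, and note that $0\le\phi(u)\le(u-1)^2$ for $u\ge1/2$.

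*Step 1: adding the count.* Define $\beta\in[1/2,1]$ by $\beta(1+R)=1+R/h$, so that $1-\beta\le k_1R/h$. Given $\Lambda\ge k$, let $\Lambda^+$ be $\Lambda$ with its first coordinate replaced by $\max\{\Lambda_1,h\}$. With $U=\Lambda_1^+/\beta$ we have

$$e(\Lambda_1+V)\le Ue^{(\Lambda_1+V)/U}.$$

If $\Delta=h-\Lambda_1>0$, the logarithm of $e^{\Lambda_1/U}q_s(\Lambda)$ exceeds its value at $\Lambda^+$ by

$$-\frac{\beta\Delta}{h}+k_1\log\left(1-\frac\Delta h\right)+\Delta\le\frac{k_1}{h^2}\left(R\Delta-\frac{\Delta^2}{2}\right)\le\frac{R^2}{2h}.$$

Furthermore,

$$Ue^{(\Lambda_1^++V)/U}=e\Lambda_1^+(1+R)\exp\left(\phi(1+R/h)+\beta V/\Lambda_1^+-\beta R\right).$$

Since $\phi(1+R/h)\le R^2/(2h)$ and $e\Lambda_1q_s=\delta_1q_{s^+}$, we conclude that

$$e\langle\lambda,x\rangle\,q_s(\Lambda)\le\delta_1(1+R)\,e^{R^2/h-\beta R}\;q_{s^+}(\Lambda^+)\,e^{\beta V/\Lambda_1^+}.\tag{7}$$

*Step 2: separating the variables.* For $u,u'\ge1/2$,

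$$u-\log u'-\phi(u)\le\frac u{u'}\le u-\log u'+2\phi(u)+6\phi(u').\tag{8}$$

The left inequality is $\phi(u/u')\ge0$. For the right one, put $p=1/u'-1\in(-1,1]$ and write

$$u/u'=u-\log u'+\phi(1/u')+(u-1)p.$$

The inequality $\phi(u(1-p/2))\ge0$ gives $(u-1)p\le2\phi(u)+2\phi(1-p/2)\le2\phi(u)+p^2/2$. The function $\phi(1/u')+p^2/2$ vanishes at $u'=1$ and has derivative $\phi'(u')(1/u'+1/u'^2)$. It is thus at most $6\phi(u')$, which proves (8).

Let $H=\{i\ne1:k_i\ge1\}$ and $I=\{i\ne1:k_i<1\}$. For $j\in H\cup\{1\}$ put $\mu_j^+=E_{s^+}K_j\in[k_j^+,1.2k_j^+]$ and $u_j=\Lambda_j/\mu_j^+$. With $\epsilon_i=\beta\xi_i\mu_i^+/\mu_1^+$, define

$$F(\Lambda)=\sum_{i\in H}\epsilon_i\big(u_i-\log u_1+2\phi(u_i)+6\phi(u_1)\big)+\sum_{i\in I}\frac{\beta\xi_i}{h}\Lambda_i.$$

For $\Lambda\ge k^+$ we have $u_j\ge1/2$, so (8) gives

$$0\le F(\Lambda)-\frac{\beta V}{\Lambda_1}\le\sum_{i\in H}\epsilon_i\big(3\phi(u_i)+6\phi(u_1)\big)+\sum_{i\in I}\frac{\beta\xi_i}{h}\Lambda_i\left(1-\frac h{\Lambda_1}\right).\tag{9}$$

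Up to an additive constant, $F=\sum_j(\tau_j\Lambda_j-\pi_j\log\Lambda_j)$. Writing $\epsilon=\sum_{i\in H}\epsilon_i$, the coefficients are

$$(\tau_j,\pi_j)=\begin{cases}(6\epsilon/\mu_1^+,\ 7\epsilon)&j=1,\\(3\epsilon_j/\mu_j^+,\ 2\epsilon_j)&j\in H,\\(\beta\xi_j/h,\ 0)&j\in I.\end{cases}$$

From these formulas and (6),

$$\tau_j\le\frac{3\xi_j}{h},\qquad\sum_j\tau_j\le8S,\qquad\tau_j(k_j^++1)=O(\eta),\qquad\pi_j\le2\tau_jk_j^+.\tag{10}$$

In particular, we may assume $\tau_j\le1/4$. For $\omega\in[0,1]$, let $s_\omega$ be the state with counts $k_j^+-\omega\pi_j\ge k_j^+/2$ and prices $\delta_j(1-\omega\tau_j)$. As functions of $\lambda$, we have $q_{s^+}e^{\omega F}=c(\omega)q_{s_\omega}$ for a constant $c(\omega)$. By (7) and (9), the state $s'=s_1$ and the number $c=\delta_1(1+R)e^{R^2/h-\beta R}c(1)$ satisfy (3).

Put $G(\omega)=\log(c(\omega)Z_T(s_\omega))$. Since $Z_T(s^+)/Z_T(s)=r_1/\delta_1$, this update has

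$$\operatorname{cost}=\log\langle r,\xi\rangle+\frac{R^2}{h}-\beta R+G(1)-G(0).\tag{11}$$

*Step 3: the second derivative.* We have $G=\log\sum_ye^{G_y}$, where

$$G_y(\omega)=\max_\lambda\log\Big(q_{s^+}\,e^{\omega F}\prod_i(e\lambda_{y_i})\Big).$$

With $K_j=k_j^++N_j$, the maximizer is

$$\Lambda_j(\omega)=\frac{K_j-\omega\pi_j}{1-\omega\tau_j}\in[K_j/2,\,2K_j],$$

and $G_y'(\omega)=F(\Lambda(\omega))$. By (10), the $j$th term of $F$ has derivative $O(\tau_j)$ on $[k_j^+/2,\infty)$, and $\Lambda_j'(\omega)=O(\tau_jK_j)$. Hence $G_y''=O(\sum_j\tau_j^2K_j)$, and $G_y'$ is a sum of $O(\tau_j)$-Lipschitz functions of the $N_j$. The state $s_\omega$ has load at most $2z$, so Lemma 1 and (10) give

$$G''(\omega)=E_{s_\omega}G_y''+\operatorname{Var}_{s_\omega}G_y'=O\Big(\sum_j\tau_j^2(k_j^++1)\Big)=O(\eta S).$$

*Step 4: the first derivative.* We have $G'(0)=E_{s^+}F(K)$. For $j\in H\cup\{1\}$, Lemma 1(ii) gives

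$$E_{s^+}\phi(K_j/\mu_j^+)\le\operatorname{Var}_{s^+}(K_j)/(\mu_j^+)^2\le24z/\mu_j^+.$$

For $i\in I$, we have $K_i(1-h/K_1)\le N_i+N_1/h$, whose expectation is $O(z)$. By (9) and (10),

$$G'(0)\le\beta\sum_{i\ne1}\xi_i\,E_{s^+}\frac{K_i}{K_1}+O(zS).$$

Now $P_{s^+}(y)=P_s(y)\rho(K_1)/r_1$, where $K_1$ on the right is computed in the state $s$ and is smaller by one. Therefore (4) gives

$$\frac{r_i}{r_1}-E_{s^+}\frac{K_i}{K_1}=\frac1{r_1}E_s\left[\rho(K_i)-\frac{K_i\,\rho(K_1)}{K_1+1}\right]\ge\frac{c_0}{r_1}E_s\left[1+\frac{K_i}{K_1+1}\right]\ge\frac{c_0}{6}\left(\frac1h+\frac{k_i}{h^2}\right).$$

The last step uses $K_i\ge k_i$, Jensen's inequality and Lemma 1(i). Thus $G'(0)\le\beta R-c_0S/12+O(zS)$.

By (6), $R^2/h=O(\eta S)$. Substituting these bounds into (11) yields

$$\operatorname{cost}\le\log\langle r,\xi\rangle-\left(\frac{c_0}{12}-O(\eta+z)\right)S.$$

Choose $\eta$ and $z_1$ so that the bracket is at least $c_0/24$. Both claims now follow from (10), because $d_j\le2\tau_j$ and $\langle r,\xi\rangle\le6h$. ■

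We fix this $\eta$. The strategy will add extra weight to $a$, so we combine the two cases in a form that takes advantage of it.

**Lemma 5** *There are absolute constants $\kappa\ge1$ and $z_0\in(0,1]$ such that, if $z\le z_0$, then for every input $x$ and every $v\ge\langle a,x\rangle$ there is an update with*

$$0\le d_j\le\frac{\kappa x_j}{\delta_jv},\qquad\operatorname{cost}+\frac1\kappa\sum_jd_j+1-\frac{\langle a,x\rangle}{v}\le\log v.$$

**Proof** If $v\le20\langle a,x\rangle$, use Lemma 3 or Lemma 4, together with $\log(v/\langle a,x\rangle)\ge1-\langle a,x\rangle/v$.

Otherwise use Lemma 2 with $u=v/5$. Then $\sum_j\tau_j(\mu_j+1)\le1/4$. Hence $d_j\le2\tau_j=10\xi_j/v$ and $\sum_jd_j(\mu_j+1)\le1/2$. It follows that

$$\operatorname{cost}+\sum_jd_j+1\le\log v-\log5+\frac12+\frac1{20}+1<\log v.\qquad■$$

It remains to keep the load small, that is, to keep the prices away from zero. Barriers are a familiar tool in portfolio selection (e.g., Luo et al., 2018). Ours acts on $g_j=\log(1/\delta_j)$, vanishes at the initial prices, and recedes with time. Let

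$$L=16\kappa,\qquad L_t=L\left(1+\frac tn\right),\qquad B_t(g)=\frac{g}{L_t-g}\quad(0\le g<L_t).$$

**Algorithm 1.** Start with $k_j=0$ and $\delta_j=1$ for all $j$. In round $t=1,\dots,n$, set $T=n-t$ and do the following.

1. Compute $a_j$ and $b_j=m\big(B_{t-1}(g_j)-B_t(g_j)\big)$ for all $j$.
2. Play $w_t=(a+b)/\sum_j(a_j+b_j)$ and observe $x_t$.
3. Apply the update of Lemma 5 with $v=\langle a+b,x_t\rangle$.

On unit vectors the prices stay at one, and the algorithm makes exactly the NML predictions. We can now prove that it is minimax on all inputs. A *real operation* means an arithmetic operation, a comparison, or an evaluation of $\exp$ or $\log$.

**Theorem 6** *There is an absolute constant $C$ such that, for all $n\ge1$ and $m\ge Cn$, Algorithm 1 satisfies*

$$\max_{x^n}\operatorname{regret}(w,x^n)=\log C_n^m.$$

*It is therefore exactly minimax. It is deterministic and uses $O(mn^2)$ real operations per round.*

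**Proof** Let $C=e^{2L}/z_0$. We show by induction that $g_j<L_{t-1}$ at the start of round $t$. This gives $\delta_j\ge e^{-2L}$ and $z\le z_0$, so that Lemma 5 applies.

Fix $j$, and put $\gamma=L_t-g_j\le2L$ and $\Gamma=1+\delta_jb_j$. We claim that

$$\Gamma\ge\frac{4\kappa L}{\gamma^2}.\tag{12}$$

If $g_j\le L/2$, then $\gamma\ge L/2$ and the right side is at most one. If $g_j>L/2=8\kappa$, the claim follows from $b_j\ge mg_jL/(n\gamma^2)$ and $\delta_jm/n\ge1$.

Since $v\ge(a_j+b_j)x_{t,j}$ and $\delta_ja_j\ge1$, Lemma 5 and (12) give

$$d_j\le\frac\kappa\Gamma\le\frac{\gamma^2}{4L}\le\frac\gamma2.$$

Hence $g_j+d_j<L_t$, which completes the induction. Moreover,

$$B_t(g_j+d_j)-B_t(g_j)=\frac{L_td_j}{\gamma(\gamma-d_j)}\le\frac{4Ld_j}{\gamma^2}\le\frac{d_j\Gamma}{\kappa}\le\frac{d_j}{\kappa}+\frac{b_jx_{t,j}}{v}.$$

We sum over $j$ and use $\langle b,x_t\rangle/v=1-\langle a,x_t\rangle/v$. Lemma 5 then yields

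$$\operatorname{cost}+\sum_j\big(B_t(g_j+d_j)-B_t(g_j)\big)\le\log v.$$

Write $A_t=\sum_ja_j\ge m$. Then $\log v\le\log\langle w_t,x_t\rangle+\log A_t+\sum_jb_j/m$. By the definition of $b_j$,

$$\operatorname{cost}+\sum_j\big(B_t(g_j+d_j)-B_{t-1}(g_j)\big)\le\log\langle w_t,x_t\rangle+\log A_t.\tag{13}$$

Let $s_0$ be the initial state and $(s_t,c_t)$ the update in round $t$. Since $A_t=Z_{n-t+1}(s_{t-1})/Z_{n-t}(s_{t-1})$, inequality (13) telescopes. The barrier starts at zero and ends nonnegative, so

$$Z_0(s_n)\prod_{t=1}^nc_t\le Z_n(s_0)\prod_{t=1}^n\langle w_t,x_t\rangle=n^nC_n^m\prod_{t=1}^n\langle w_t,x_t\rangle.$$

For any $\theta$, apply (2) repeatedly at $\lambda=n\theta$. As $Q_{s_0}(n\theta)=e^{-n}$ and $Q_{s_n}\le Z_0(s_n)$, we get

$$n^n\prod_{t=1}^n\langle\theta,x_t\rangle\le Z_0(s_n)\prod_{t=1}^nc_t.$$

Thus the regret is at most $\log C_n^m$. No strategy has smaller worst-case regret, even on unit vectors (Shtarkov, 1987).

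For the running time we use generating functions, as in Kontkanen and Myllymäki (2007). The number $Z_T(s)/T!$ is the coefficient of $\zeta^T$ in

$$\prod_{j=1}^m\ \sum_{N=0}^T\left(\frac{k_j+N}{\delta_j}\right)^{k_j+N}\frac{\zeta^N}{N!}.$$

Truncated products of the initial and final factors give the marginal distributions of all $N_j$ in $O(mn^2)$ operations. We need these marginals for at most two states per round, to find $r$, $\mu$ and $\mu^+$. Everything else takes $O(m)$ operations. ■

## 3. Properties of the strategy

We next give a faster variant and compare it with log-concave Bayes mixtures. We then consider finite precision and the need for a large alphabet.

### 3.1. Asymptotic behavior in linear time

If we set $T=0$ in every round, then $a_j=\rho(k_j)/\delta_j$ and no convolutions are needed. On unit vectors, symbols seen $0,1,2,\dots$ times get weights $1,4,6.75,\dots$, while the $1/3$-mixture gives them weights $1,4,7,\dots$.

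**Theorem 7** *For $m\ge Cn$, Algorithm 1 with $T=0$ in every round uses $O(m)$ real operations per round, and*

$$\max_{x^n}\operatorname{regret}(w,x^n)\le\log C_n^m+O(n^2/m).$$

**Proof** The proof of (13) is unchanged. Summing it and using $Z_0(s_0)=1$ bounds the regret by $\sum_t\log A_t-n\log n$.

Each update increases at most one count, by at most one. It also has $\sum_jd_j\le\kappa$, because $\sum_j\xi_j\le v$. We bound $a_j$ by $1+e^{2L}g_j$ when $k_j=0$, and by $e^{2L+1}(k_j+1)$ otherwise. This gives $A_t\le m+e^{2L}(\kappa+2e)(t-1)$. The regret is thus at most $n\log(m/n)+O(n^2/m)$, and (1) applies. ■

In particular, the excess over the NML regret vanishes when $n^2=o(m)$. Log-concave priors behave differently.

**Lemma 8** *Every Bayes mixture with a log-concave prior on the simplex has worst-case regret at least $n\log(m/n)+n-1-\frac12\log n$.*

**Proof** Some $j$ has prior mean $E\theta_j\le1/m$. The marginal distribution of $\theta_j$ is log-concave. A nonnegative log-concave variable has increasing hazard rate, and so satisfies $E\theta_j^n\le n!\,(E\theta_j)^n$ (Barlow et al., 1963). On $n$ copies of the $j$th unit vector, the regret is therefore at least $\log(m^n/n!)$. Now use $n!\le e\sqrt n\,(n/e)^n$. ■

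By (1), when $n\to\infty$ and $n=o(m)$, both of our strategies improve on the worst-case regret of every such mixture by at least $(1-o(1))n$ nats.

### 3.2. Finite precision

For rational inputs, regret $\log C_n^m+\varepsilon$ can be attained on a Turing machine in time polynomial in $m$, the input length and $\log(1/\varepsilon)$. After each update, round the counts up and the prices down to multiples of a small $\omega$, with error at most $2\omega$.

Evaluating the rounded $q_s$ at $\max\{\lambda_j,\omega\}$ shows that (2) survives with an extra factor $\exp(O(m\sqrt\omega))$. The quantity $\log Z_T$ changes by $O(mn\sqrt\omega)$. The barrier changes by $O(mn^2\omega)$, since an exact update leaves $L_t-g_j\ge L/(2n)$.

The case distinctions need not be decided exactly. The proof of Lemma 4 also works for $\sigma_1>1-3\eta$, and the first case of Lemma 5 also works for $v\le21\langle a,x\rangle$, with adjusted constants. All other quantities, including $w_t$ to relative error $\omega$, can be computed in time polynomial in $m$, the input length and $\log(1/\omega)$. It suffices to take $\omega$ polynomially small in $\varepsilon/m$.

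### 3.3. Small alphabets

Our converse rests on a standard hypothesis of average-case complexity. An instance of *noisy $\ell$-XOR* has $N$ variables and $M$ equations. Its public part $G$ consists of independent uniform $\ell$-subsets $S_i\subseteq[N]$ and uniform signs $\sigma_i$, for $i\in[M]$. Its labels are

$$b_i=\sigma_ie_i\prod_{a\in S_i}s_a.$$

Here $s\in\{\pm1\}^N$ is uniform and secret, and the noise signs $e_i$ independently equal $-1$ with probability $p$.

**Assumption.** For every sufficiently large constant $\ell$, every constant $p\in(0,1/2)$ and $M\le N^{\ell/4}$, polynomial-size circuits have advantage $o(1)$ in distinguishing $(G,b)$ from $G$ with independent uniform labels.

Hypotheses of this type go back to Feige (2002) and Alekhnovich (2003). Known polynomial-time algorithms need about $N^{\ell/2}$ equations, and sum-of-squares lower bounds support this threshold (Kothari et al., 2017; see also Bangachev et al., 2024).

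**Theorem 9** *Under the assumption, for every $\varepsilon>0$ there is $\nu_0$ with the following property. Fix an integer $\nu\ge\nu_0$ and a randomized polynomial-time strategy. For all sufficiently large $m$ and $n=\nu m$, there is a sequence $x^n$ on which its expected regret is at least $(2-\varepsilon)\log C_n^m$.*

The proof is in Appendix A.

## 4. Discussion

The minimax value does not depend on whether symbols are observed directly or through a channel. For $m\ge Cn$, the channel does not prevent that value from being attained in polynomial time either. Under the XOR assumption it does prevent this when $n/m$ is a large constant. Among fixed ratios $n/m$, small ones thus allow efficient minimax prediction and large ones do not.

We have not located the transition. Our constant $C$ is exponential in other unoptimized constants and is far too large for practical use. It would be interesting to know whether exact minimaxity is tractable near $m=5n/2$, the range of Jääsaari et al. (2018), and whether there is a single critical ratio. Both of our strategies also need the horizon, and we do not know how much an efficient strategy must lose without it.

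## Appendix A. Hardness for small alphabets

Notation here follows Section 3.3 and is independent of Section 2. Entropies are in bits. We fix a large integer $J$ and let $m\to\infty$.

We build a source whose output probabilities have $J$ pseudorandom binary digits. Each time the sample size doubles, the channel removes the leading digit and exposes the next one. An efficient strategy pays about $m$ bits per digit, whereas the minimax regret grows by about $m/2$ bits per doubling.

The first lemma represents one digit with few symbols. It uses low-degree interpolation of parity, as in Daniely (2016).

**Lemma 10** *There are $\ell=\Theta(\log J)$, $p>0$ and an integer $A=J^{O(1)}$ with the following property. Let $J^2$ divide $M$, and let $(G,b)$ be a noisy $\ell$-XOR instance with $N=\lceil M^{4/\ell}\rceil$. From $G$ one can compute in polynomial time a list of $M/J^2+O(\sqrt M)$ sets $D\subseteq[M]$ for which there are nonnegative rational random variables $\alpha_D$ and $\gamma_i$ with*

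$$A+b_i=\sum_{D\ni i}\alpha_D+\gamma_i,\qquad P(\gamma_i\ne0)\le J^{-3}\qquad(i\in[M]).$$

**Proof** Interpolate parity on $\{\pm1\}^\ell$, as a function of Hamming weight, at the weights within $\ell/16$ of $\ell/2$. This gives a polynomial $f=\sum_{|U|\le\ell/8}f_{|U|}\chi_U$, where $\chi_U$ is the product of the coordinates in $U$. By Hoeffding's inequality, $f$ differs from parity on a fraction at most $2e^{-\ell/128}$ of the cube.

In Newton's interpolation formula the $r$th difference is $\pm2^r$, and its binomial factor has absolute value at most $2^{\ell+r}$. So $|f|\le2^{O(\ell)}$ on the cube, and the sum $A_0$ of the absolute values of its coefficients is $2^{O(\ell)}$. Take $A=\lceil2A_0\rceil+1$ and $p=J^{-5}/2$, and choose $\ell=\Theta(\log J)$ with $2e^{-\ell/128}\le p$.

For each $U\subseteq[N]$ with $|U|\le\ell/8$ and each sign $\sigma$, list the set $\{i:U\subseteq S_i,\ \sigma_i=\sigma\}$. Give it weight $|f_{|U|}|+\sigma f_{|U|}\chi_U(s)\ge0$. These $O(\sqrt M)$ sets contribute $A_0+\sigma_if(s|_{S_i})\le2A_0$ at $i$.

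Also list the blocks of a fixed partition of $[M]$ into sets of size $J^2$. If $\sigma_if(s|_{S_i})=b_i$ throughout a block, give it weight $A-A_0$ and set its $\gamma_i$ to zero. Otherwise give it weight zero and let each $\gamma_i\ge0$ make up the difference. The second case has probability at most $2pJ^2=J^{-3}$. ■

Take $J$ independent instances $(G_l,b_l)$, called levels, with residuals $\gamma_l$. The source alphabet consists of the $M$ singletons $\{i\}$, the listed sets of all levels, and at least one idle symbol. For large $m$ we can choose $M\ge(1-2/J)m$.

Let $Z=2AM$. Define $\theta$ by giving mass $2^{-l}\alpha_D|D|/Z$ to a set $D$ of level $l$, and mass $\sum_l2^{-l}\gamma_{l,i}/Z$ to the singleton $\{i\}$. These masses sum to at most one, and the rest goes to an idle symbol.

The game has stages $j=1,\dots,J$. In stage $j$, the singletons and the nonempty sets of levels $l\ge j$ emit a uniformly chosen element. All other symbols emit $0$. Output $i\in[M]$ then has probability

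$$\pi_j(i)=\frac1Z\Big(\sum_{l\ge j}2^{-l}(A+b_{l,i})+\sum_{l<j}2^{-l}\gamma_{l,i}\Big).\tag{14}$$

Stage $j$ consists of $2^jZR$ independent outputs $Y_j$, where $R=4AJ^6$. The strategy receives their likelihood vectors. There are at most $16A^2J^62^Jm$ rounds in total.

Put $F_j=(b_l,\gamma_l)_{l<j}$ and $I_j=I(b_{\ge j};Y_j\mid F_j,Y_{<j})$. The labels are marginally uniform because of the signs $\sigma_i$. By (14), the distribution of $Y_{\le j}$ given all the instances depends only on $F_j$ and $b_{\ge j}$.

**Lemma 11** $\sum_jI_j\ge(J-4)M$.

**Proof** The variable $X=\sum_{l\ge j}2^{j-l}b_{l,i}$ is uniform on the odd multiples of $2^{j-J}$ in $(-2,2)$. Its sign is $b_{j,i}$, and $P(|X|\le J^{-2})\le J^{-2}$.

Except with probability $J^{-2}$, we have $\gamma_{l,i}=0$ for all $l<j$. In that case the count of $i$ in $Y_j$, divided by $R$, has conditional mean $A(2-2^{j-J})+X$ and variance at most $4A/R=J^{-6}$. By Chebyshev's inequality, $Y_j$ determines $b_{j,i}$ with error probability at most $3J^{-2}$. The binary entropy of $q$ is at most $2\sqrt q$, so $H(b_j\mid Y_j)\le4M/J$.

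Let $H_j=H(b_{\ge j}\mid F_j,Y_{<j})$. Given $b_j$, the residual $\gamma_j$ is independent of $(b_{>j},F_j,Y_{\le j})$. Hence

$$H_j-I_j=H(b_j\mid F_j,Y_{\le j})+H(b_{>j}\mid F_j,b_j,Y_{\le j})\le\frac{4M}{J}+H_{j+1}.$$

Sum over $j$, using $H_1=JM$ and $H_{J+1}=0$. ■

Passing the strategy's weights through the channel gives a conditional distribution $q$ for $Y_j$. Its regret against $\theta$ in stage $j$, in bits, is $\Delta_j=\log_2(\pi_j(Y_j)/q(Y_j))$, where $\pi_j$ is extended to sequences as a product.

**Lemma 12** *Under the assumption, every polynomial-time strategy has $E\Delta_j\ge I_j-o(m)$.*

**Proof** Consider a second experiment with the same outputs $Y_{\le j}$, in which the channels are built from independent copies of the $G_l$ for $l\ge j$. Let $q'$ be the resulting prediction, and put $\Delta_j'=\log_2(\pi_j(Y_j)/q'(Y_j))$.

Fix the earlier levels. Given $(G_l,b_l)_{l\ge j}$, a polynomial-size circuit can sample the outputs from (14) with negligible error, run the strategy, and compare the likelihood ratio with $2^a$. Replacing one level at a time, the assumption gives

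$$P(\Delta_j\ge a)\ge P(\Delta_j'\ge a)-o(1)$$

uniformly over integers $1\le a\le JM$. Markov's inequality gives $P(\Delta_j\le-a)\le2^{-a}$ for all $a>0$. Summing over $a$,

$$E\Delta_j\ge E\min\{\Delta_j',JM\}-o(m).$$

Let $\bar\pi$ be the distribution of $Y_j$ given $(F_j,Y_{<j})$, and write

$$\Delta_j'=\iota+\log_2\frac{\bar\pi(Y_j)}{q'(Y_j)},\qquad\iota=\log_2\frac{\pi_j(Y_j)}{\bar\pi(Y_j)}.$$

Given $(F_j,Y_{<j})$, the outputs $Y_j$ are independent of the channels and coins of the second experiment. So the second term is below $-a$ with probability at most $2^{-a}$.

Next, $E\iota=I_j$ and $\iota\le-\log_2P(b_{\ge j}\mid F_j,Y_{<j})$. As $b_{\ge j}$ takes at most $2^{JM}$ values, $P(\iota>JM+a)\le2^{-a}$. Therefore $E\min\{\Delta_j',JM\}\ge I_j-O(1)$. ■

**Proof of Theorem 9** Choose $J=\log_2\nu-O(\log\log\nu)$ with $16A^2J^62^J\le\nu$. Pad the game to $n=\nu m$ rounds with all-ones vectors. By Lemmas 11 and 12, the expected regret for large $m$ is at least $(J-7)m$ bits, which is

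$$m\big(\log\nu-O(\log\log\nu)\big)$$

nats. By averaging, some fixed sequence has at least this expected regret.

On the other hand, insert the factor $e^m\prod_je^{-N_j/\nu}=1$ into each term of $C_n^m$ and drop the constraint on the counts. Stirling's bounds give

$$C_n^m\le\frac{n!\,e^n}{n^n}\,e^m\Big(\sum_{k\ge0}\frac{k^ke^{-k}}{k!}\,e^{-k/\nu}\Big)^m\le e\sqrt n\;e^m\big(1+\sqrt{\nu/2}\big)^m.$$

Thus $\log C_n^m\le\frac m2\log\nu+O(m)$ for large $m$, with an absolute implied constant. The ratio of the two bounds exceeds $2-\varepsilon$ when $\nu$ is large enough. ■
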